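\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Memory, Delay and Stickiness in Load Balancing:\\ Tight Bounds and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hash-based load balancer must trade off the size of its forwarding table, the fraction $\epsilon$ of flows that lose stickiness, and the largest number $h$ of flows at a server, which governs packet delay. We study this trade-off over all stationary online dispatchers that forward on the flow identifier. The traffic model is that of Liang and Borst, with many identical servers, Poisson arrivals, exponential durations and $\rho\le h$ flows per server on average. Hashing is ideal, discarded flows count as violations, and computation is not charged.

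Let $D=h-\rho+\epsilon\rho$. We prove that the smallest possible table has $\Theta(\rho/D)$ bits per server when $1\le D\le c\sqrt\rho$, for an absolute constant $c>0$. At the scale $\sqrt\rho$ there is a phase transition. For $h\approx\rho+x\sqrt\rho$ and $\rho\to\infty$, the smallest table drops from $\Theta(\sqrt\rho)$ to $O(1)$ bits per server as $\epsilon\sqrt\rho$ crosses a value $\Psi(x)$, which we characterize exactly. In particular $\Psi(0)=\int\phi^2/\Phi\approx0.903$, where $\phi$ and $\Phi$ are the normal density and distribution function. A bin-based scheme with unequal bins gets arbitrarily close to the threshold. No scheme with $o(\rho/\log\rho)$ equal bins per server gets below it.
\end{abstract}

\section{Introduction}

A data center load balancer forwards a packet by hashing its five-tuple and consulting a table. The table should be small, because fast memory is scarce. Flows should be sticky, meaning that their packets keep reaching the same server. The servers should also carry nearly equal numbers of flows, because packet delay grows steeply with load. Static hashing gives up the third goal, and a table with one entry per flow gives up the first.

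Liang and Borst~\cite{LB} formulated this three-way tension. They derived mean-field trade-offs between delay and stickiness for several schemes that keep a flow table. To dispense with that table, they proposed hashing flows to bins and re-allocating the bins dynamically. Their simulations suggested that ten bins per server give a good compromise. Their work leaves open what the best compromise is.

Practical designs occupy particular points of this trade-off. Maglev~\cite{Maglev} and SilkRoad~\cite{SilkRoad} track individual connections. Prism~\cite{Prism} and JET~\cite{JET} track only those exposed to changes in the server pool. Beamer~\cite{Beamer} and Cheetah~\cite{Cheetah} move state into the servers or the packets, which places them outside our model. The memory lower bounds of Gamarnik, Tsitsiklis and Zubeldia~\cite{GTZ} concern information about queues, in a system where a job is dispatched only once. Consistent hashing with bounded loads~\cite{MTZ,AKT} limits the number of moves, but a lookup may search several servers.

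The closest bounds concern perfect hashing. Without stickiness, a table that respects a load cap is a $k$-perfect hash function. Groot Koerkamp, Hermann, Sanders and Walzer~\cite{GHSW} show that such a function needs $\Theta(\log(\sqrt\rho/\Delta))$ bits per server when the spare capacity per server satisfies $1\le\Delta\ll\sqrt\rho$. For capacity one, Demaine et al.~\cite{DMPP} show that keeping assignments fixed under insertions and deletions requires additional space. We know of no earlier bound relating table size to both the load cap and the violation probability.

In this paper we obtain such bounds for the traffic model of~\cite{LB} and match them with explicit schemes. The schemes assume ideal hashing and a large number of servers. They may discard flows, and every discarded flow counts as a violation. We find that perfect stickiness, in the limit of many servers, costs $\Theta(\rho/\Delta)$ bits per server for $1\le\Delta\le c\sqrt\rho$. In that range, tolerating a violation probability $\epsilon$ is worth only as much as $\epsilon\rho$ additional units of spare capacity, up to constant factors in table size. For large $\rho$ this gradual gain ends abruptly at a critical $\epsilon$ of order $1/\sqrt\rho$, beyond which a constant number of bits per server suffices. We identify the critical value including its leading constant.

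Several ingredients have precedents. Our counting argument is in the spirit of the space bound for approximate membership~\cite{Carter}. Our first scheme combines short probe indices~\cite{Tiny}, entropy-compressed retrieval~\cite{HKP} and the classical search over hash seeds. Our second scheme uses a stack rule similar to one in dynamic provisioning~\cite{LCA}, and an overflow rule similar to threshold bumping~\cite{HKLSW}.

Section~\ref{sec:pre} defines the model and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:tight} treats nearly perfect stickiness. Section~\ref{sec:small} proves the lower bound for small tables, and Section~\ref{sec:bin} gives the matching bin-based scheme. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Model Description}

There are $n$ identical servers, and the unit of time is the mean flow duration. Flows arrive as a Poisson process of rate $N=n\rho$ on the whole time axis and have independent exponential durations. Each flow carries an independent \emph{key}, uniform on $[0,1]$, which stands for its hashed five-tuple. Hashing is ideal: a key can be split into countably many independent hash values. The \emph{size} of a set $B$ of keys is $N|B|$, the mean number of active flows with keys in $B$.

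An \emph{$M$-bit dispatcher} consists of a fixed list of at most $2^M$ measurable maps $[0,1]\to\{0,1,\dots,n\}$ and a controller that selects the current map $f_t$ from the list. At time $t$, packets with key $\xi$ go to server $f_t(\xi)$. The value $0$ means that they are \emph{shed}, as in Scheme~(III) of~\cite{LB}. A shed flow remains active until its duration ends.

The process $f_t$ is right-continuous, has finitely many jumps on bounded intervals, and is jointly stationary with the traffic. It is also non-anticipating: given the history $\F_t$ of the traffic and the maps, future arrivals and residual durations have their nominal law.

The controller is otherwise unrestricted. It may randomize, use unlimited private memory, and change the map at an arrival after seeing the new key. Only the forwarding table is charged. Bin tables, flow tables, filters and their combinations are therefore all covered.

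\subsection{Performance Metrics}

\subsubsection{Metric for Stickiness Violation}
A flow is \emph{broken} once it has been shed or has changed server. The violation probability $\epsilon$ is the long-run fraction of flows that break. A flow's residual duration when it breaks has mean one, so Little's law gives
\begin{equation}\label{eq:little}
\E[\text{number of active broken flows}]=\epsilon N.
\end{equation}

\subsubsection{Metric for Packet-level Performance}
Let $Q_j(t)$ be the number of active flows that $f_t$ sends to server $j$. Fix an integer cap $h\ge\rho$ and put $\Delta=h-\rho$. Our schemes keep $Q_j(t)\le h$ at all times. Our lower bounds allow a mean overload
\[
\omega=\frac1n\sum_{j=1}^n\E(Q_j(0)-h)^+ .
\]

These quantities are closely tied to the delay metric of~\cite{LB}. There, with packet rate $\nu$ per flow and service rate $\mu$, the $\chi$-delay tail probability $\widetilde G_\chi$ is the flow-weighted average of $G_\chi(Q_j)$, where $G_\chi(i)=\min\{1,e^{-\chi(1-i\nu/\mu)}\}$. A cap $h\le\mu/\nu$ ensures $\widetilde G_\chi\le G_\chi(h)$. Conversely, that delay guarantee implies
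\[
\omega\le\frac{\mu}{\chi\nu}+\rho\,G_\chi(h).
\]
Indeed, $iG_\chi(i)\ge hG_\chi(h)(i-h)\chi\nu/\mu$ for $h<i\le\mu/\nu$, and $iG_\chi(i)\ge i-h$ for larger $i$.

\subsubsection{Metric for Scalability}
Let $b^*(\rho,h,\epsilon)$ be the infimum of all $b$ with the following property. For all large $n$ there is a dispatcher with at most $bn$ bits that always respects the cap $h$, and the violation probabilities $\epsilon_n$ of these dispatchers satisfy $\limsup_n\epsilon_n\le\epsilon$. Thus $\epsilon=0$ means perfect stickiness in the limit $n\to\infty$.

\section{The Three-Way Trade-off}\label{sec:main}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\begin{theorem}\label{thm:order}
Let $\rho\ge4$, $h\ge\rho$ and $D=h-\rho+\epsilon\rho\ge1$. Then
\[
b^*(\rho,h,\epsilon)\le\frac{C\rho}{\min\{D,\sqrt\rho\}}.
\]
If $D\le c\sqrt\rho$, then also $b^*(\rho,h,\epsilon)\ge c\rho/D$.
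\end{theorem}

To describe the scale $D\asymp\sqrt\rho$, let $Y$ be the stationary Ornstein--Uhlenbeck (OU) process $dY=-Y\,dt+\sqrt2\,dB$. Let $T$ be a unit exponential variable independent of everything else. For any process $Z$ write
\[
Z^*=\sup_{-T\le t\le0}Z(t).
\]
Call a right-continuous process $W$ \emph{admissible} if $W\ge Y$, the pair $(Y,W)$ is stationary, and $Y$ is an OU process in the filtration generated by the pair. Define
\begin{equation}\label{eq:psi}
\Psi(x)=\inf\{\E W^*-x:\ W\text{ admissible},\ \E W(0)\ge x\}.
\end{equation}
Here $Y$ represents the random fluctuation of a server's load, and $W$ the headroom that the dispatcher leaves for it.

\begin{theorem}\label{thm:phase}
Let $\rho\to\infty$ with $h\ge\rho$, $(h-\rho)/\sqrt\rho\to x$ and $\epsilon\sqrt\rho\to y$, where $0<x+y<\infty$. Then
\[
b^*(\rho,h,\epsilon)=
\begin{cases}
\Theta(\sqrt\rho),& y<\Psi(x),\\
O(1),& y>\Psi(x),
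\end{cases}
\]
with constants depending on $x$ and $y$.
\end{theorem}

\begin{theorem}\label{thm:psi}
On $[0,\infty)$ the function $\Psi$ is positive, nonincreasing and $1$-Lipschitz. Moreover,
\[
\Psi(0)=\kappa:=\int_{-\infty}^{\infty}\frac{\phi(z)^2}{\Phi(z)}\,dz\approx0.903,
\]
and $\Psi(x)/\phi(x)\to1$ as $x\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:psi}.
\end{proof}

Since $b^*$ is monotone in $\epsilon$, these theorems give the cost of a balance essentially as good as that of flow-level Join-the-Shortest-Queue.

\begin{corollary}
Fix $\eta>0$ and let $h=\lceil\rho\rceil+1$. For large $\rho$, we have $b^*=\Theta(\min\{\rho,1/\epsilon\})$ if $\epsilon\le(\kappa-\eta)/\sqrt\rho$, and $b^*=O(1)$ if $\epsilon\ge(\kappa+\eta)/\sqrt\rho$.
\end{corollary}

When $h>\rho$, the flows that our schemes shed can instead be served within the cap, with high probability, using $O(\log h)$ further bits per server (Appendix~\ref{ap:shed}).

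The proofs use two estimates for Poisson processes. The first says that a function chosen from a short list cannot be tailored to the active flows.

\begin{lemma}\label{lem:count}
Let $\Pi$ be a Poisson process of intensity $a$ on $[0,1]$, and write $\Pi(g)=\sum_{\xi\in\Pi}g(\xi)$. Let $\mathcal G$ be a finite family of measurable functions $[0,1]\to[-1,1]$, with weights satisfying $\sum_ge^{-\ell(g)}\le1$. For any random $g\in\mathcal G$, which may depend on $\Pi$, and any $\theta\in(0,1]$,
\[
\E\Big|\Pi(g)-a\!\int\! g\Big|\le\theta a\,\E\!\int\!|g|+\frac{\E\ell(g)+1}{\theta}.
\]
\end{lemma}

\begin{proof}
Since $e^u-1-u\le u^2$ for $|u|\le1$, each fixed $g$ satisfies $\E\exp\{\pm\theta(\Pi(g)-a\int g)-\theta^2a\int|g|\}\le1$. Multiply by $e^{-\ell(g)}$ and sum over $g$ and both signs. For the random $g$ this gives
\[
\E\exp\Big\{\theta\Big|\Pi(g)-a\!\int\! g\Big|-\theta^2a\!\int\!|g|-\ell(g)\Big\}\le2.
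\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:age}
Fix a set of keys of size $a$, and let $\tau\ge0$ be any random variable. For $\theta\in(0,1]$, the expected number of flows in the set that are active at time $0$ with age at least $\tau$ is at most $(1+\theta)a\,\PP\{T\ge\tau\}+1/\theta$.
\end{lemma}

\begin{proof}
The map $t\mapsto ae^{-t}$ turns the ages into a unit Poisson process $P$ on $(0,a]$, and the number in question is $P(ae^{-\tau})$. The martingale $\exp\{\theta P(u)-(e^\theta-1)u\}$ shows that $\sup_u(P(u)-(1+\theta)u)$ exceeds $z$ with probability at most $e^{-\theta z}$. Its mean is therefore at most $1/\theta$. Finally, $\E e^{-\tau}=\PP\{T\ge\tau\}$.
\end{proof}

\section{Load Balancing with Nearly Perfect Stickiness}\label{sec:tight}

\subsection{Lower Bound}

Two maps from a short list that agree on most old flows must also agree on most new flows. This limits the number of arrivals that can be steered, whereas tight balance requires frequent steering.

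\begin{proposition}\label{prop:lower}
For every $n$ and every dispatcher, if $D=\max\{1,\Delta+\epsilon\rho+\omega\}\le c\sqrt\rho$, then $M\ge cN/D$.
\end{proposition}

\begin{proof}
The \emph{home} of a flow is the value in $\{0,\dots,n\}$ that it receives on arrival. Call a flow \emph{steered} if it arrives in $(0,1]$ and its home differs from $f_0(\xi)$, where $\xi$ is its key. Let $S$ be the number of steered flows.

\textbf{Step 1: few flows are steered.}
The set $A=\{f_0\ne f_1\}$ belongs to a fixed family of at most $4^M$ sets, so Lemma~\ref{lem:count} applies with $\ell=2M$. The keys of the flows active at both times $0$ and $1$ have intensity $N/e$. Those in $A$ are broken at time $1$. Taking $\theta=1/2$ and using~\eqref{eq:little},
\[
\frac{N}{2e}\,\E|A|\le\epsilon N+4M+2.
\]
Taking $\theta=1$, the expected number of arrivals in $(0,1]$ with keys in $A$ is at most $2N\E|A|+2M+1$.

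Given the history at its arrival, a steered flow survives to time $1$ with probability at least $1/e$. If it survives, then it is broken or its key lies in $A$. Hence
\begin{equation}\label{eq:few}
\E S\le C(M+1+\epsilon N).
\end{equation}

\textbf{Step 2: many flows must be steered.}
Let $P_j(t)$ count the active flows with home $j\ge1$. Unbroken flows are at home. By~\eqref{eq:little}, $\sum_j\E(P_j-h)^+\le n\omega+\epsilon N$ and $\sum_j\E P_j\ge N-\epsilon N$. Since $|u|=2u^+-u$,
\begin{equation}\label{eq:band}
\sum_j\E|P_j(t)-h|\le3nD.
\end{equation}
In particular, for small $c$, the expected number of servers with $P_j(0)\ge\rho/2$ is at least $n/2$.

On $[0,1]$ write $P_j=O_j+H_j+Z_j$. Here $O_j$ counts the flows with home $j$ that survive from time $0$, and $H_j$ counts the active later arrivals that $f_0$ maps to $j$. Only steered flows contribute to the remainders $Z_j$. Their total variations therefore sum to at most $4S$.

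Divide $[0,1]$ into $J=\lfloor\rho/(200D)^2\rfloor$ equal intervals. For small $c$ we have $J\ge2$. Given $\F_0$, the decrease of $O_j$ over an interval is independent of $H_j$. It is binomial with $P_j(0)$ trials and success probability in $[1/(eJ),1/2]$. If $P_j(0)\ge\rho/2$, its variance is at least $(200D)^2/(4e)$.

A binomial variable $X$ with variance $v\ge1$ has fourth central moment at most $4v^2$. By H\"older's inequality, $\E|X-z|\ge\frac12\E|X-\E X|\ge\sqrt v/4$ for every real $z$. Thus, on each interval, the expected absolute increments of $O_j+H_j$ sum over $j$ to at least
\[
\frac n2\cdot\frac{200D}{4\sqrt{4e}}\ge7nD.
\]
Those of $P_j$ sum to at most $6nD$ by~\eqref{eq:band}. Adding over the intervals gives $4\E S\ge JnD$.

With~\eqref{eq:few} we obtain $M+1+\epsilon N\ge c_1N/D$ for an absolute $c_1>0$. Finally, $1+\epsilon N\le2nD\le2c^2N/D$, so it suffices to take $c$ small.
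\end{proof}

\subsection{Scheme (A): Probing with a Soft Threshold}

In this scheme a server with $d$ free places rejects a probe with probability $1/(d+1)$. The coin is a hash value of the flow. Most decisions can then be predicted from the key alone, and only the unpredictable part has to be stored.

\begin{proposition}\label{prop:A}
If $1\le\Delta\le\sqrt\rho$, then $b^*(\rho,h,0)\le C\rho/\Delta$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a birth--death chain.}
Put $\alpha(d)=d/(d+1)$ and $\sigma=h(1+4/\Delta)$. Consider the chain on $\{0,\dots,h\}$ that moves from $d$ to $d-1$ at rate $\sigma\alpha(d)$ and to $d+1$ at rate $h-d$. Its stationary law has the form $(d+1)u_d$, where
\[
u_{d+1}/u_d=(h-d)/\sigma\le z:=(1+4/\Delta)^{-1}.
\]
In likelihood ratio order, this law lies below the law proportional to $(d+1)z^d$, whose mean is $\Delta/2$. Balancing the upward and downward rates gives
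\begin{equation}\label{eq:rate}
\sigma\,\E\alpha(d)=h-\E d\ge\rho+1/2.
\end{equation}
Since $h\ge\Delta(\Delta+1)$, for $d\le\Delta$ we have $u_d/u_0\ge z^\Delta(1-\Delta/h)^\Delta\ge e^{-5}$. Normalization yields $u_0\le2e^5/\Delta^2$. As $u_d$ decreases,
\begin{equation}\label{eq:tail}
\PP\{d+1\le k\}\le2e^5(k/\Delta)^2,\qquad k\ge1.
\end{equation}

Call $(d_1,\dots,d_n)$ \emph{good} if $\sigma\sum_j\alpha(d_j)\ge N$ and, for $k=1,\dots,h+1$, at most $4e^5n(k/\Delta)^2$ coordinates satisfy $d_j+1\le k$. By \eqref{eq:rate}, \eqref{eq:tail} and Hoeffding's inequality, independent stationary coordinates are good except with probability exponentially small in $n$.

\textbf{Step 2: assigning homes.}
The controller simulates dummy flows with unit exponential durations. Let $h-d_j$ be the number of real and dummy flows assigned to server $j$. Each key supplies independent probes $(J_i,U_i)$, $i\ge1$, uniform on $\{1,\dots,n\}\times(0,1)$.

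In a good state, an arriving flow gets the home $J_I$, where $I$ is the first index with $U_I>1/(d_{J_I}+1)$. Dummy flows are then added to server $j$ at the nonnegative rate
\[
\sigma\alpha(d_j)-\frac{N\alpha(d_j)}{\sum_k\alpha(d_k)}.
\]
In any other state, an arrival gets no home, and dummy flows are added at rate $\sigma\alpha(d_j)$. The total assignment rate is $\sigma\alpha(d_j)$ in both cases. Hence the $d_j$ are independent copies of the chain in Step~1.

Generate dummy flows by thinning Poisson streams of rate $\sigma$. The real and potential dummy flows together form an infinite-server queue. Starting the construction from its empty periods gives a stationary version.

\textbf{Step 3: the list of maps.}
Put $q(u)=\frac12\min\{1,(u\Delta)^{-2}\}$. For $s=1,\dots,2^M-1$, take further independent uniform hash values $U_i^s$. Map $s$ sends a key to $J_i$ for the first $i$ with $U_i^s>q(U_i)$. The one remaining map sheds everything.

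The controller uses the first map that sends every active flow to its home. If there is none, or an active flow has no home, it declares a \emph{failure} and sheds everything. The cap is always respected.

Condition on everything except the $U_i^s$. Map $s$ sends a given flow home with probability at least $e^{-L}$, where
\[
L=\sum_{i<I}\log\frac1{q(U_i)}+\log\frac1{1-q(U_I)}.
\]
These events are independent over flows and over $s$.

In a good state $I$ is geometric with mean at most $\sigma/\rho\le10$. A probe with $U_i=u$ is rejected with probability at most $\min\{1,4e^5(u\Delta)^{-2}\}$. By Wald's identity, the mean of $L$ given the state is at most
\[
10\int_0^1\Big[2q(u)+\min\Big\{1,\frac{4e^5}{(u\Delta)^2}\Big\}\log\frac1{q(u)}\Big]du .
\]
The substitution $v=u\Delta$ bounds this by $C_1/\Delta$, with $C_1$ absolute. Also $L\le I\log(2\Delta^2)$, so its conditional second moment is bounded independently of $n$.

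\textbf{Step 4: failures are rare.}
Consider the flows active at some time in $[-1,0]$. Their number is Poisson with mean $2N$. Poisson arrivals see the stationary state, so the expected number without a home tends to zero. Set $L=0$ for those flows.

Reveal all randomness other than the keys, and then reveal the keys in order of arrival. The values of $L$ minus their conditional means are martingale differences. By Chebyshev's inequality, $\sum L\le3C_1N/\Delta$ with probability tending to one.

Take $M=\lceil6C_1N/\Delta\rceil+n=O(N/\Delta)$. On the events just described, the probability that no single map sends all these flows home is at most
\[
\exp\{-(2^M-1)e^{-3C_1N/\Delta}\}\to0.
\]
So the probability of a failure in $[-1,0]$ tends to zero. By stationarity the same holds for $[-T,0]$. Only flows that have seen a failure are broken. Lemma~\ref{lem:age}, applied to the whole key space, and~\eqref{eq:little} give $\epsilon_n\to0$.
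\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The lower bound follows from Proposition~\ref{prop:lower}. For the upper bound let $D'=\min\{D,\sqrt\rho/2\}$. If $\Delta\ge D'$, use Proposition~\ref{prop:A} with the cap $\min\{h,\lceil\rho+\sqrt\rho/2\rceil\}$. Otherwise, permanently shed a fraction $(D'-\Delta)/\rho\le\epsilon$ of the keys. The remaining load $\rho'=h-D'$ satisfies $1\le D'\le\sqrt{\rho'}$, so Proposition~\ref{prop:A} applies to it.
\end{proof}

\noindent\textbf{Memory cost of perfect stickiness.}
With constant spare capacity, perfect stickiness needs $\Theta(\rho)$ bits per server, although $\Theta(\log\rho)$ bits suffice to balance any one snapshot~\cite{GHSW}. With spare capacity $\Delta\le\sqrt\rho$, Scheme~(A) needs only $O(1/\Delta)$ bits per active flow.

\section{Load Balancing with a Small Table}\label{sec:small}

A dispatcher with a small table can adjust each server's share of the key space. We show that it cannot affect the fluctuation of the load around that share, as long as $\epsilon=O(1/\sqrt\rho)$. The next lemma identifies this fluctuation with an OU process without looking into the future.

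\begin{lemma}\label{lem:couple}
Fix $\delta>0$. For each $\rho$, let $(Q_k,\Lambda_k,H_k)_{k\in\mathbb Z}$ be stationary and adapted to a filtration. Suppose that, given the history at step $k$, $H_{k+1}$ is a sum of independent $\mathrm{Bin}(Q_k,e^{-\delta})$ and $\mathrm{Poisson}((1-e^{-\delta})\Lambda_k)$ variables. Suppose also that, as $\rho\to\infty$,
\begin{gather}
\E|Q_0-\rho|+\E|\Lambda_0-\rho|=o(\rho),\label{eq:h1}\\
\E|(Q_1-\Lambda_1)-(H_1-\Lambda_0)|=o(\sqrt\rho).\label{eq:h2}
\end{gather}
After adding an independent uniform variable at each step, there is a jointly stationary adapted sequence $\widehat Y_k$ such that
\[
\E|(Q_0-\Lambda_0)/\sqrt\rho-\widehat Y_0|\to0,
\]
and $\widehat Y_{k+1}-e^{-\delta}\widehat Y_k$ is $\mathcal N(0,1-e^{-2\delta})$, independent of the history at step $k$.
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:couple}.
\end{proof}

We also need to control processes between sampling times. For a grid of mesh $\delta\le1$, let $\osc_\delta Z$ be the largest oscillation of $Z$ on a grid interval meeting $[-T,0]$. If $Z$ counts the active flows in a fixed set of size $a\ge1$, then
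\begin{equation}\label{eq:osc}
\begin{gathered}
\E\osc_\delta Z\le C\sqrt a\,(\delta+1/a)^{1/4},\\
\E(|Z-a|^*)^4\le Ca^2,\qquad \E\osc_\delta Y\le C\delta^{1/4}.
\end{gathered}
\end{equation}
Indeed, $Z$ is the integral of $a-Z$ plus a martingale whose quadratic variation counts arrivals and departures. By the Burkholder--Davis--Gundy inequality, its oscillation on one interval has fourth moment at most $C(a^2\delta^2+a\delta)$. The corresponding bound for $Y$ is $C\delta^2$. Summing fourth powers over the intervals gives~\eqref{eq:osc}.

\begin{proposition}\label{prop:thr}
Consider dispatchers with $\rho\to\infty$, arbitrary $n=n(\rho)$, $x_\rho:=\Delta/\sqrt\rho\to x<\infty$ and $\omega=o(\sqrt\rho)$. Suppose that either
\begin{itemize}
\item[(i)] $M=o(n\sqrt\rho)$, or
\item[(ii)] every map is constant on each of $m=o(N/\log\rho)$ fixed bins of equal size that partition the keys.
\end{itemize}
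Then $\liminf\epsilon\sqrt\rho\ge\Psi(x)$.
\end{proposition}

\begin{proof}
We may assume $\epsilon\sqrt\rho\to y<\infty$. Fix $\delta\in(0,1]$.

\textbf{Step 1: a counting bound.}
Each test function $g$ below takes values in $\{0,\pm\frac12,\pm1\}$ and is determined by a fixed number of maps and $n$ signs. For every fixed $\theta\in(0,1]$ and any intensity $a\le N$, we claim that
\begin{equation}\label{eq:count}
\E\Big|\Pi(g)-a\!\int\! g\Big|\le\theta N\,\E\!\int\!|g|+o(n\sqrt\rho).
\end{equation}
In case~(i) this is Lemma~\ref{lem:count} with $\ell=O(M+n)$. In case~(ii), $g$ is constant on bins. If it is nonzero on a fraction $\gamma$ of them, we may use the weight
\begin{align*}
\ell(g)&=\log(m+1)+m\gamma\log(4e/\gamma)\\
&\le\log(m+1)+m/\rho+m\gamma\log(4\rho).
\end{align*}
This is $o(n\sqrt\rho)+o(N)\int|g|$, because $\gamma\le2\int|g|$. Lemma~\ref{lem:count} with $\theta/2$ again gives~\eqref{eq:count}.

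\textbf{Step 2: changing shares breaks flows.}
Let $B_k$ be the set of keys that $f_0,f_{-\delta},\dots,f_{-k\delta}$ do not all send to one common server. Put $\pi_k=e^{-k\delta}(1-e^{-\delta})$. The flows active at time $0$ with age in $[k\delta,(k+1)\delta)$ have key intensity $\pi_kN$, and those in $B_k$ are broken.

By \eqref{eq:little} and~\eqref{eq:count} with $\theta<\pi_k$, the quantity $\sqrt\rho\,\E|B_k|$ is bounded for each $k$. The age classes are disjoint, so letting $\theta\downarrow0$ shows that every finite partial sum of $\sum_k\pi_k\sqrt\rho\,\E|B_k|$ has upper limit at most $y$. Stationarity gives $\E|B_k|\le k\,\E|B_1|$ for $k\ge1$, so the same bound holds for the full sum.

Define the share and headroom of server $j$ by
\[
\Lambda_j(t)=N|f_t^{-1}(j)|,\qquad W_j(t)=\frac{h-\Lambda_j(t)}{\sqrt\rho}.
\]
Choose $j$ uniformly at random and set $V_k=W_j(k\delta)$. Since the shares sum to at most $N$, we have $\E V_k\ge x_\rho$. Also,
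\[
N|B_k|\ge N-\sum_j\min_{0\le i\le k}\Lambda_j(-i\delta).
\]
Thus $v_k=\E\max_{0\le i\le k}V_{-i}-x_\rho$ satisfies $0\le v_k\le\sqrt\rho\,\E|B_k|$, and
\begin{equation}\label{eq:vk}
\limsup_{\rho\to\infty}\sum_{k\ge0}\pi_kv_k\le y.
\end{equation}

\textbf{Step 3: the fluctuation is Gaussian.}
Let $H_{j,k+1}$ count the flows active at time $(k+1)\delta$ that $f_{k\delta}$ sends to $j$. Given $\F_{k\delta}$, it has the law required in Lemma~\ref{lem:couple}. We check the other two hypotheses for the random server.

Apply~\eqref{eq:count} to the flows active at time $0$ with $g=\sum_js_j\one\{f_0=j\}$, where $s_j$ is the sign of $Q_j(0)-\Lambda_j(0)$. This gives $\sum_j\E|Q_j-\Lambda_j|=o(N)$. As in~\eqref{eq:band}, we have $\sum_j\E|Q_j-h|=O(n\sqrt\rho)$. Hence~\eqref{eq:h1} holds.

Next apply~\eqref{eq:count} to the flows active at time $\delta$ with
\[
g=\tfrac12\sum_js_j\big(\one\{f_\delta=j\}-\one\{f_0=j\}\big).
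\]
For suitable signs, $2(\Pi(g)-N\int g)$ equals
\[
\sum_j\big|(Q_j(\delta)-\Lambda_j(\delta))-(H_{j,1}-\Lambda_j(0))\big|.
\]
Moreover, $N\E\int|g|\le N\E|B_1|=O(n\sqrt\rho)$. Since $\theta$ is arbitrary, \eqref{eq:h2} holds.

Let $\widehat Y_k$ be given by Lemma~\ref{lem:couple}. We have $(Q_j-\Lambda_j)/\sqrt\rho-W_j=(Q_j-h)/\sqrt\rho$ and $\omega=o(\sqrt\rho)$. Therefore
\begin{equation}\label{eq:dom}
\E(\widehat Y_k-V_k)^+\to0.
\end{equation}

\textbf{Step 4: an admissible process.}
Interpolate the $\widehat Y_k$ by conditionally independent OU bridges to obtain an OU process $Y$. Put $W(t)=\max\{Y(t),V_k\}$ on $[k\delta,(k+1)\delta)$, and shift time by an independent uniform amount in $[0,\delta)$. The result is admissible, because $V_k$ is known at step $k$ and later innovations are independent of that history. Its mean is at least $x_\rho$.

The window $[-T,0]$ meets at most $\lfloor T/\delta\rfloor+2$ grid intervals. By \eqref{eq:osc} and~\eqref{eq:dom},
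\[
\Psi(x_\rho)\le\E W^*-x_\rho\le\sum_k\pi_kv_{k+1}+C\delta^{1/4}+o(1).
\]
Now use $\pi_k=e^\delta\pi_{k+1}$, \eqref{eq:vk} and the continuity of $\Psi$. This gives $\Psi(x)\le e^\delta y+C\delta^{1/4}$. Let $\delta\downarrow0$.
\end{proof}

\noindent\textbf{The effect of adding bins.}
Case~(ii) covers the bin-based scheme of~\cite{LB} under any re-allocation rule that keeps the mean overload $o(\sqrt\rho)$, including rules that seek out lightly loaded bins. Getting below the threshold requires $\Omega(\rho/\log\rho)$ equal bins per server. For $x>0$, Scheme~(A) reaches perfect stickiness with $O(\sqrt\rho)$ bits per server.

\noindent\textbf{Comparison with flow-level shedding.}
Scheme~(III) of~\cite{LB} has the Erlang blocking probability, so $\epsilon\sqrt\rho\to\phi(x)/\Phi(x)$~\cite{Jag}. At $x=0$ this is about $0.798<\kappa$, so that scheme cannot be implemented with $o(\sqrt\rho)$ bits per server. As $x\to\infty$, its ratio to $\Psi(x)$ tends to one. Hence, to first order, its benefit in clipping the delay tail is available with a number of bits per server that does not grow with $\rho$.

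\section{Bin-based Load Balancing at the Threshold}\label{sec:bin}

Fix $x\ge0$ and $y>\Psi(x)$, and let $\Delta/\sqrt\rho\to x$. Choose an admissible $W$ with $\E W(0)\ge x$ and $y_0:=\E W^*-x<y$.

\subsection{Description of Scheme (B)}

Fix a small $\eta\in(0,1)$ and put $\delta=\eta^4$ and $a=\eta\sqrt\rho$. Let $W'$ be $W$ truncated to $[-L,L]$, with $L$ so large that
\begin{equation}\label{eq:L}
\E W'(0)\ge x-\eta,\qquad \E\sup_{[-T-1,0]}(|Y|-L)^+\le\eta.
\end{equation}
Put $\bar u=\E\lfloor(L-W'(0))/\eta\rfloor$. The servers form groups of $K$. A reset period $R$, which is a multiple of $\delta$, and the number $K$ are chosen below independently of $\rho$ and $n$. Fewer than $K$ leftover servers stay unused, which is negligible as $n\to\infty$.

\textbf{Packets to bins.}
Each server owns a private region of size $\rho_0=h-(L+4\eta)\sqrt\rho$. It is divided into $I=O(\log\rho)$ bins of sizes $a_i=2^{i-1}a_1$, with $a/3\le a_1\le a$. Each group also owns $\lceil K(\bar u+1)\rceil$ \emph{mobile} bins of size $a$. The total size per server is at most $h-(x+\eta)\sqrt\rho$, which is below $\rho$ for large $\rho$. The remaining keys form one bin that is always shed.

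\textbf{Targets.}
Let $Z_j(t)$ count the active flows in private region $j$, shed or not. Apply Lemma~\ref{lem:couple} with $Q_k=H_k=Z_j(k\delta)$ and $\Lambda_k=\rho_0$ to get $\widehat Y_{j,k}$. Independently for each server, draw $(W'_{j,k})_k$ from the conditional law of $(W'(k\delta))_k$ given $(Y(k\delta))_k=(\widehat Y_{j,k})_k$.

By admissibility, the conditional law of the terms up to $k$ depends only on $(\widehat Y_{j,i})_{i\le k}$. The construction is thus non-anticipating. On $[k\delta,(k+1)\delta)$, server $j$ has a target of $u_{j,k}=\lfloor(L-W'_{j,k})/\eta\rfloor$ mobile bins, so that
\begin{equation}\label{eq:share}
W'_{j,k}\le\frac{h-\rho_0-au_{j,k}}{\sqrt\rho}\le W'_{j,k}+5\eta.
\end{equation}

\textbf{Bins to servers.}
Each server keeps its mobile bins in a stack. At a grid time, servers above target release their most recently acquired bins. Servers below target then take free bins from their group. Bins left free are shed.

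If the targets exceed a group's supply, there is a \emph{shortage}, and all its stacks are emptied for that interval. Every $R$ time units the stacks are rebuilt in a fixed order. Each group shifts its clock by an independent uniform amount in $[0,R)$, which makes the scheme stationary.

\textbf{Overflow rule.}
Server $j$ sheds its first $r_j(t)$ private bins, where $r_j(t)\le I-1$ is the smallest number that leaves a load of at most $h$. If there is no such number, it sheds all its traffic and $r_j(t)=I$. The cap therefore always holds.

\subsection{Performance Analysis}

\begin{proposition}\label{prop:B}
For suitable $\eta,K,R$ and all large $\rho$, Scheme~(B) can be run with $O(1)$ bits per server so that $\limsup_n\epsilon_n\le y'/\sqrt\rho$, where $y'<y$ is a constant.
\end{proposition}

\begin{proof}
Call a bin \emph{disturbed} if it is shed or changes server during $[-T,0]$. Flows that arrived after a bin was last shed or moved are unbroken. Apply Lemma~\ref{lem:age} with $\theta=\eta$ to each of the $O(n\log\rho)$ bins. By~\eqref{eq:little},
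\begin{equation}\label{eq:dist}
\epsilon_n\rho\le(1+\eta)\Gamma+O(\log\rho),
\end{equation}
where $\Gamma$ is the expected total size of disturbed bins per server.

\textbf{Planned moves.}
First ignore the overflow rule. Without a reset or shortage in the window, the private region and the lowest $\min_ku_{j,k}$ stacked bins are undisturbed. Here $k$ ranges over the grid intervals meeting the window. By~\eqref{eq:share}, all other bins have expected size per server at most
\[
\sqrt\rho\,\big(\E\max_kW'_{j,k}-x+5\eta+o(1)\big).
\]
We have $W'\le W+(|Y|-L)^+$. Also, $F(t)=\E\sup_{[-t,0]}W-x$ is nonnegative, so $\E F(T+\delta)\le e^\delta y_0$. With~\eqref{eq:L}, this gives $\E\max_kW'_{j,k}-x\le e^\delta y_0+\eta$.

The window contains a reset with probability at most $1/R$. Targets are independent across servers, so by Chebyshev's inequality a given interval has a shortage with probability at most $(2L/\eta)^2/K$. Mobile bins have size at most $(2L+2)\sqrt\rho$ per server. For large $R$ and $K$, resets and shortages thus add at most $\eta\sqrt\rho$ to $\Gamma$.

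\textbf{Overflow.}
Let $X_j(t)\ge0$ be the excess of the load over $h$ before the overflow rule acts. By~\eqref{eq:share}, on grid interval $k$,
\[
X_j(t)\le\big(Z_j(t)-\rho_0-\sqrt\rho\,W'_{j,k}\big)^++\zeta(t),
\]
where $\zeta(t)$ sums the absolute deviations from $a$ of the flow counts in the group's mobile bins.

By~\eqref{eq:osc}, $\E\zeta^*=O(\rho^{1/4})$. To bound the first term, replace $Z_j(t)$ by $Z_j(k\delta)$ using~\eqref{eq:osc}, and then by $\rho_0+\sqrt\rho\,\widehat Y_{j,k}$ using Lemma~\ref{lem:couple}. Since $W'_{j,k}\ge\widehat Y_{j,k}-(|\widehat Y_{j,k}|-L)^+$, \eqref{eq:L} yields $\E X_j^*\le C\eta\sqrt\rho$ for large $\rho$.

If $r_j(t)\ge i\ge2$, then $X_j(t)$ exceeds the flow count of bin $i-1$. By~\eqref{eq:osc}, that count stays above $a_{i-1}/2=a_i/4$ throughout the window, except with probability $C/a_i^2$. The sizes $a_i$ below $4X_j^*$ sum to at most $8X_j^*$. Hence
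\begin{equation}\label{eq:over}
\sum_ia_i\PP\{r_j^*\ge i\}\le a+8\E X_j^*+o(1)\le C\eta\sqrt\rho.
\end{equation}
The mobile bins shed when $r_j=I$ have total size at most $2L\sqrt\rho\le a_I$. So overflow adds at most twice~\eqref{eq:over} to $\Gamma$.

\textbf{Table size.}
The location of a mobile bin takes $\log_2(K+1)$ bits, which amounts to $O(1)$ bits per server. It remains to store the $r_j$. Dividing~\eqref{eq:over} by $a_1$ gives $\E\sup_{[-1,0]}r_j\le e\,\E r_j^*\le C_2$ for an absolute integer $C_2$.

There are at most $2^{(C_2+2)n}$ vectors with $\sum_jr_j\le(C_2+1)n$. We include only these in the list, and shed everything whenever the sum is larger. The groups are independent and identically distributed. By the law of large numbers, the probability that this happens in $[-1,0]$, and hence in $[-T,0]$, tends to zero as $n\to\infty$.

Substituting into~\eqref{eq:dist}, for large $\rho$ we get
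\[
\limsup_{n\to\infty}\epsilon_n\sqrt\rho\le(1+\eta)(e^\delta y_0+C\eta).
\]
This is less than $y$ when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
For $y>\Psi(x)$, use Proposition~\ref{prop:B}. Now let $y<\Psi(x)$. Theorem~\ref{thm:order} gives $b^*=O(\sqrt\rho)$, since $D/\sqrt\rho\to x+y>0$. Suppose that $b^*=o(\sqrt\rho)$ along a subsequence. For each such $\rho$, choose a large $n$ and a dispatcher with at most $(b^*+1)n$ bits, $\omega=0$ and violation probability at most $\epsilon+1/\rho$. Proposition~\ref{prop:thr} gives $y\ge\Psi(x)$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}

For the model of Section~\ref{sec:pre}, the smallest forwarding table has $\Theta(\rho/D)$ bits per server when $1\le D\le c\sqrt\rho$. At the scale $\sqrt\rho$, a constant number of bits per server comes arbitrarily close to the violation probability $\Psi(x)/\sqrt\rho$. Further memory gives no first-order improvement until it reaches order $\sqrt\rho$.

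We have not determined the table size on the critical curve, or a closed form for $\Psi(x)$ at $x>0$. Our schemes also leave computation and signaling unrestricted. In particular, Scheme~(A) searches an exponentially long list, and an efficient version with the same table size would be of practical interest.

\appendices

\section{Proof of Theorem~\ref{thm:psi}}\label{ap:psi}

Let $u\ge0$. Adding $u$ to $W$ gives $\Psi(x+u)\le\Psi(x)$. A process feasible for $x+u$ is feasible for $x$, so $\Psi(x)\le\Psi(x+u)+u$.

\textbf{The value at zero.}
The choice $W=Y$ is feasible and pointwise minimal, so $\Psi(0)=\E Y^*$. For $\lambda>0$ define
\[
\psi_\lambda(z)=\int_0^\infty u^{\lambda-1}e^{uz-u^2/2}\,du.
\]
This function is positive and increasing, and it solves $\psi''-z\psi'=\lambda\psi$. By optional stopping, an OU process started at $v<z$ reaches $z$ before an independent exponential time of rate $\lambda$ with probability $\psi_\lambda(v)/\psi_\lambda(z)$. Since $\psi_1=\Phi/\phi$,
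\begin{align}
\PP\Big\{Y(0)<z\le\sup_{[0,T]}Y\Big\}
&=\frac{\phi(z)}{\Phi(z)}\int_{-\infty}^z\Phi(v)\,dv\notag\\
&=z\phi(z)+\frac{\phi(z)^2}{\Phi(z)}.\label{eq:hit}
\end{align}
Integrating over $z$ and using stationarity gives $\E Y^*=\kappa$.

\textbf{Upper bound.}
Take $W=\max\{Y,x\}$. By~\eqref{eq:hit}, as $x\to\infty$,
\[
\Psi(x)\le\int_x^\infty\Big(1-\Phi+z\phi+\frac{\phi^2}{\Phi}\Big)dz=(1+o(1))\phi(x).
\]

\textbf{Lower bound.}
Let $W$ be feasible with finite mean $w\ge x$. Let $\lambda=1/k$ for an integer $k\ge1$. By stationarity, $t\mapsto\E\sup_{[0,t]}W-w$ is subadditive. Hence
\[
\E W^*-w\ge\lambda\,\E\Big(\sup_{[0,kT]}Y-W(0)\Big)^+.
\]
Write $Y(t)=e^{-t}Y(0)+Y^\circ(t)$. By admissibility, $Y^\circ$ is an OU process started at zero and independent of $(Y(0),W(0))$. The expression inside the last expectation is convex in that pair. By Jensen's inequality we may replace the pair by $(0,w)$. Adding $w-x$ then gives
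\[
\Psi(x)\ge\lambda\,\E\Big(\sup_{[0,kT]}Y^\circ-x\Big)^+
=\int_x^\infty\frac{\lambda\psi_\lambda(0)}{\psi_\lambda(z)}\,dz>0.
\]

Take $k=\lfloor x\rfloor$ and let $x\to\infty$. Then $\lambda\psi_\lambda(0)=2^{\lambda/2}\Gamma(1+\lambda/2)\to1$, where $\Gamma$ is now the gamma function. For $z\ge x$, split the integral defining $\psi_\lambda(z)$ at $1$ and $z-\sqrt z$. This gives
\[
\psi_\lambda(z)\le ze^z+ze^{(z^2-z)/2}+\frac{(z-\sqrt z)^{\lambda-1}}{\phi(z)},
\]
which is $(1+o(1))z^{\lambda-1}/\phi(z)$ uniformly in $z\ge x$. Therefore
\[
\Psi(x)\ge(1-o(1))x^{1-\lambda}(1-\Phi(x))=(1-o(1))\phi(x).
\]

\section{Proof of Lemma~\ref{lem:couple}}\label{ap:couple}

Let $\sqrt\rho\,I_{k+1}$ be $H_{k+1}$ minus its conditional mean at step $k$. Put $Y_k=(Q_k-\Lambda_k)/\sqrt\rho$. By~\eqref{eq:h2},
\[
\E|Y_{k+1}-e^{-\delta}Y_k-I_{k+1}|\to0.
\]

Consider the Wasserstein-$1$ distance from the conditional law of $I_{k+1}$ to $\mathcal N(0,1-e^{-2\delta})$. By the central limit theorem and boundedness of the variance, it tends to zero when $\rho\to\infty$ and $(Q_k,\Lambda_k)/\rho\to(1,1)$. It is always at most $1+\sqrt{(Q_k+\Lambda_k)/\rho}$, which is bounded in $L^2$. By~\eqref{eq:h1}, its expectation tends to zero.

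Apply the randomized conditional quantile transform to $I_{k+1}$. This produces a variable $G_{k+1}$ with the stated normal law, independent of the history at step $k$. The quantile coupling attains the Wasserstein distance, so $\E|G_{k+1}-I_{k+1}|\to0$. Set $\widehat Y_k=\sum_{i\ge0}e^{-i\delta}G_{k-i}$. Subtracting the two recursions and using stationarity gives $(1-e^{-\delta})\E|Y_0-\widehat Y_0|\to0$.

\section{Serving the Shed Flows}\label{ap:shed}

Let $h>\rho$, and reserve hash values that the scheme does not use. At any fixed time, at most $nh$ flows are active except with probability exponentially small in $n$. In that case, if $V>0$ flows are being shed, choose integers $0\le k_j\le h-Q_j$ with $\sum_jk_j=V$.

Use a reserved hash value to send each shed flow to server $j$ with probability $k_j/V$. The counts equal $(k_j)$ with probability
\[
\frac{V!}{V^V}\prod_j\frac{k_j^{k_j}}{k_j!}\ge(e\sqrt h)^{-n},
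\]
because $V!\ge(V/e)^V$ and $k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$. Among $\lceil n(e\sqrt h)^n\rceil$ independent hash values, one succeeds except with probability $e^{-n}$. Its index and the vector $(k_j)$ take $O(n\log h)$ bits. On the exceptional events the flows remain shed. The cap is preserved, and no previously unbroken flow is affected.

\end{document}
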